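# A short convergence proof for Newton's method in edge convex network interpolation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For strictly convex scattered data in $R^3$, the edge convex interpolation network of minimal $L_p$-norm $(1<p<\infty)$ is determined by a nonlinear system of equations. A theorem of Vlachkova states that, for non-degenerate data, Newton's method for this system converges locally, quadratically if $p\le 2$ and superlinearly otherwise. We give a short elementary proof that treats all $p$ at once and yields the order $\min(2,p/(p-1))$. On a convex domain no further assumption is needed. On a general polygonal domain we require a linear independence condition at the re-entrant corners, which holds if no four data points are coplanar. We show that this condition is necessary for the Jacobian at the solution to be invertible, and that it can fail.

KEY WORDS: convex interpolation; minimum norm network; Newton's method; divided difference

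## 1. INTRODUCTION

A smooth surface through scattered points in $R^3$ can be built by first constructing curves over the edges of a triangulation and then filling in the triangles. Nielson [1] chose the curves by minimizing the $L_2$-norm of their second derivatives. For convex data, Andersson *et al.* [2] required in addition that each curve be convex, and reduced the problem to a nonlinear system. References [3, 4] extend this reduction to $L_p$-norms.

Following the univariate analysis of Andersson and Elfving [5], Vlachkova [6, Theorem 3.2] obtained the local convergence of Newton's method for this system when the data are strictly convex and non-degenerate. Her proof differentiates singular integrals twice, separates several ranges of $p$, and uses Dirac's delta function for $p=2$. Later work on the case $p=2$ uses nonsmooth analysis, which can also accommodate degenerate data. Dontchev *et al.* [7, 8] treated the univariate problem in this way. Qi and Yin [9] proved that the relevant integrals are strongly semismooth and applied this to edge convex networks.

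The proof given here rests on two observations.

(i) The system is the gradient of a sum over the edges, and each summand is a first divided difference of the truncated power $x_+^{q+1}$, where $1/p+1/q=1$. The smoothness of the Jacobian can be read off from this formula for every $p$.

(ii) A null vector of the Jacobian gives a linear relation, at some vertex, among the edges on which the optimal network is a straight line. Strict convexity rules out such a relation wherever the domain is locally convex.

Observation (ii) also repairs a step in Reference [6]. The proof of Lemma 3.1 there infers that, if a combination of basic curve networks vanishes on an interval, then all coefficients belonging to that interval vanish. However, up to six of these networks are non-zero on one edge, and the linear functions on an edge form a space of dimension two.

The theorem in Reference [6] is stated for arbitrary polygonal domains, possibly with holes. We prove it as stated for convex domains, and for all other domains under a condition (R) at the re-entrant corners. No valid case is lost: if (R) fails, the Jacobian at the solution is singular, so the iteration is not defined on any full neighbourhood of the solution.

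Several ingredients are known. The convex potential is the usual dual function of the problem (see References [7, 8]), and dual functions that split into bivariate terms appear in convex spline interpolation [10]. The formula in (i) is the simplest case of the Genocchi–Hermite formula [11]. The final Newton estimate is classical [12].

Section 2 fixes the notation and recalls the nonlinear system. Section 3 contains the whole convergence proof. Section 4 shows that (R) is necessary and gives an example in which it fails.

## 2. NOTATION AND RELATED RESULTS

The data are points $P_i=(V_i,z_i)\in R^3$, $i=1,\dots,n$, with distinct $V_i\in R^2$. Let $T$ be a triangulation with vertices $V_i$ and edge set $E$. The union $D$ of its closed triangles need not be convex and may have holes. A vertex is a *re-entrant corner* if small discs centred at it meet $D$ in non-convex sets. Let $L$ be the continuous function on $D$ that is linear on each triangle and satisfies $L(V_i)=z_i$.

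**Definition 2.1.** *The data are strictly convex if $L$ is convex on every convex subset of $D$ and its gradient jumps across every edge shared by two triangles.*

For the edge $e=e_{ij}$ from $V_i$ to $V_j$, of length $\|e\|$, put
$$u_{ij}:=\frac{V_j-V_i}{\|e\|},\qquad \sigma_{ij}:=\frac{z_j-z_i}{\|e\|}.$$

A *curve network* $F=\{f_e\}_{e\in E}$ consists of one function of arc length on each edge, and $\int_E$ denotes the sum of the integrals over the edges. The class $\mathcal C_p(E)$ consists of the networks with the following properties:

- $F$ takes the value $z_i$ at $V_i$.
- Each $f_e'$ is absolutely continuous, and $0\le f_e''\in L^p$.
- The curves have a common tangent plane at each $P_i$. That is, for some $G_i\in R^2$ the derivative of $F$ at $V_i$ along every edge $e_{ij}$ equals $G_i\cdot u_{ij}$.

The last property characterizes the restrictions to $E$ of smooth bivariate interpolants [1, 2]. The extremal problem is

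$$(P_p)\qquad \text{minimize } \|F''\|_p=\Big(\int_E|F''|^p\,\mathrm dt\Big)^{1/p}\ \text{ over } F\in\mathcal C_p(E).$$

List the edges at $V_i$ in cyclic order as $e_{ii_1},\dots,e_{ii_{m_i}}$. For $s=1,\dots,m_i-2$ define $\lambda^{(s)}_{r,i}$, $r=1,2,3$, and $d_{is}$ by
$$\sum_{r=1}^3\lambda^{(s)}_{r,i}\,u_{ii_{s+r-1}}=0,\qquad \sum_{r=1}^3\lambda^{(s)}_{r,i}=1,\qquad d_{is}:=\sum_{r=1}^3\lambda^{(s)}_{r,i}\,\sigma_{ii_{s+r-1}}.$$
As in References [2, 6], the list is started so that all $\lambda^{(s)}_{1,i}\ne0$.

The *basic curve network* $B_{is}$ is linear on every edge. Its value at $V_i$ on $e_{ii_{s+r-1}}$ is $\lambda^{(s)}_{r,i}$, and all its other end values are zero. Let $N$ be the number of these networks, and for $\alpha\in R^N$ put
$$\varphi(\alpha):=\sum_{is}\alpha_{is}B_{is}.$$

Two facts follow from the definition. First, the $B_{is}$ are linearly independent, because their values at $V_i$ on the first $m_i-2$ edges form a triangular matrix with diagonal entries $\lambda^{(s)}_{1,i}$. Second, each $B_{is}$, and hence each $\psi=\varphi(\beta)$, satisfies
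$$\sum_{j}\psi_{ij}(V_i)\,u_{ij}=0,\qquad i=1,\dots,n, \tag{2.1}$$
where $\psi_{ij}$ is the restriction of $\psi$ to $e_{ij}$.

Let $1/p+1/q=1$ and $x_+:=\max(x,0)$. Define $\Phi:R^N\to R^N$ by
$$(\Phi(\alpha))_{kl}:=\int_E\varphi(\alpha)_+^{q-1}B_{kl}\,\mathrm dt .$$
The following result identifies the vector to be computed.

**Theorem 2.1** (References [2–4]). *For strictly convex data and $1<p<\infty$, problem $(P_p)$ has exactly one solution $F^*$. It satisfies $F^{*\prime\prime}=\varphi(\alpha^*)_+^{q-1}$ for a solution $\alpha^*$ of the system*
$$\Phi(\alpha)=d. \tag{2.2}$$

We fix such a vector $\alpha^*$. Its uniqueness is not assumed.

## 3. NEWTON-TYPE ALGORITHM

We study the following iteration, in which $\Phi'$ is the Jacobian of $\Phi$.

**Algorithm 3.1.** Choose $\alpha^0\in R^N$. For $\nu=0,1,\dots$ determine $\alpha^{\nu+1}$ from
$$\Phi'(\alpha^\nu)(\alpha^{\nu+1}-\alpha^\nu)=d-\Phi(\alpha^\nu). \tag{3.1}$$

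**Definition 3.1.** *The data are non-degenerate if $\varphi(\alpha^*)$ does not vanish identically on any edge. An edge $e$ is straight if $\varphi(\alpha^*)\le0$ on $e$, that is, if $f^*_e$ is linear.*

For domains with re-entrant corners we use the following condition.

> **(R)** At each re-entrant corner $V_i$, the vectors $u_{ij}$ along the straight edges are linearly independent.

For convex $D$ the condition is empty. Throughout this section the data are strictly convex and non-degenerate, and
$$\gamma:=\min(1,q-1).$$

**Lemma 3.1.** *Near $\alpha^*$ the Jacobian $\Phi'$ exists and is Hölder continuous with exponent $\gamma$.*

*Proof.* Let $a_e,b_e$ be the end values of $\varphi(\alpha)$ on $e$. They are linear functions of $\alpha$. Since $x_+^q$ is continuously differentiable, $\Phi$ is the gradient of the convex function
$$J(\alpha):=\frac1q\int_E\varphi(\alpha)_+^q\,\mathrm dt=\sum_{e\in E}\|e\|\,g(a_e,b_e),$$
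where
$$g(a,b):=\frac1q\int_0^1\big((1-r)a+rb\big)_+^q\,\mathrm dr .$$
For $a\ne b$, integration gives
$$g(a,b)=\frac{b_+^{q+1}-a_+^{q+1}}{q(q+1)(b-a)}. \tag{3.2}$$

The function $x_+^{q+1}$ has a locally $\gamma$-Hölder second derivative. By (3.2), so does $g$ off the diagonal. Near a diagonal point other than the origin, $(1-r)a+rb$ stays away from zero for $0\le r\le 1$, so $g$ is infinitely differentiable there. Non-degeneracy says precisely that no pair $(a_e,b_e)$ is the origin at $\alpha=\alpha^*$. ∎

**Lemma 3.2.** *If $V_i$ is not a re-entrant corner, the vectors $u_{ij}$ along the straight edges at $V_i$ are linearly independent.*

*Proof.* Let $\tau$ be a triangle at $V_i$, and let $L_\tau$ be the affine function that equals $L$ on $\tau$. On a small convex neighbourhood of $V_i$ in $D$, the function $L-L_\tau$ is convex and vanishes on an open set. It is therefore non-negative there, and its zero set is convex.

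If this zero set contained a point outside $\tau$, it would contain a disc centred on a side of $\tau$, and the gradient of $L$ would not jump across that side. Hence the slopes of $L-L_\tau$ along the edges at $V_i$ satisfy
$$\sigma_{ij}-\nabla L_\tau\cdot u_{ij}\ge0,\quad\text{with equality exactly when $e_{ij}$ is a side of }\tau. \tag{3.3}$$

Suppose that $\sum_j c_ju_{ij}=0$ is a minimal linear relation among straight edges. It has two or three terms, so after a change of sign at most one $c_j$ is negative. Choose $\tau$ to contain the edge with the negative coefficient, if there is one, and arbitrarily otherwise.

On a straight edge $\sigma_{ij}=G_i\cdot u_{ij}$, where $G_i$ is the gradient of the tangent plane of $F^*$ at $P_i$. Consequently
$$\sum_jc_j(\sigma_{ij}-\nabla L_\tau\cdot u_{ij})=(G_i-\nabla L_\tau)\cdot\sum_jc_ju_{ij}=0 .$$
By (3.3) every term on the left is non-negative, so every term is zero. Thus all edges in the relation are sides of $\tau$. This is impossible, because the two sides of $\tau$ at $V_i$ are not parallel. ∎

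**Lemma 3.3.** *If (R) holds, then $\Phi'(\alpha^*)$ is positive definite.*

*Proof.* Write $\varphi^*=\varphi(\alpha^*)$ and $\psi=\varphi(\beta)$. Then
$$\beta^{\mathrm T}\Phi'(\alpha^*)\beta=\lim_{\varepsilon\downarrow0}\int_E\frac{(\varphi^*+\varepsilon\psi)_+^{q-1}-(\varphi^*)_+^{q-1}}{\varepsilon}\,\psi\,\mathrm dt\ \ge\ (q-1)\int_{\{\varphi^*>0\}}(\varphi^*)^{q-2}\psi^2\,\mathrm dt .$$
The inequality is Fatou's lemma. It applies because $x_+^{q-1}$ is non-decreasing, which makes the integrands non-negative.

Suppose that $\beta^{\mathrm T}\Phi'(\alpha^*)\beta\le0$. On each edge that is not straight, the linear function $\psi$ then vanishes on an interval, and hence identically. So only straight edges contribute to (2.1). By Lemma 3.2 and (R), all end values of $\psi$ are zero. Thus $\psi=0$, and $\beta=0$. ∎

We can now prove the main result.

**Theorem 3.1.** *Let $1<p<\infty$, and let the data be strictly convex and non-degenerate. If $D$ has re-entrant corners, assume (R). Then $\alpha^*$ is the only solution of (2.2). There are $\delta,C>0$ such that, whenever $\|\alpha^0-\alpha^*\|\le\delta$, Algorithm 3.1 is well defined, $\alpha^\nu\to\alpha^*$, and*
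$$\|\alpha^{\nu+1}-\alpha^*\|\le C\|\alpha^\nu-\alpha^*\|^{1+\gamma}, \tag{3.4}$$
$$\max_E\big|\varphi(\alpha^\nu)_+^{q-1}-F^{*\prime\prime}\big|\le C\|\alpha^\nu-\alpha^*\|^{\gamma}. \tag{3.5}$$
*In particular, the convergence is at least quadratic for $1<p\le2$. For $p>2$ it is superlinear, of order at least $p/(p-1)$.*

*Proof.* By Lemmas 3.1 and 3.3, there is a closed ball about $\alpha^*$ on which $\Phi'$ is invertible, $\|\Phi'(\alpha)^{-1}\|\le M$, and $\Phi'$ is $\gamma$-Hölder with a constant $H$. Take its radius $\delta$ so small that $MH\delta^\gamma\le1/2$.

Let $\alpha^\nu$ lie in the ball and put $h=\alpha^\nu-\alpha^*$. Equation (3.1) and $d=\Phi(\alpha^*)$ give
$$\alpha^{\nu+1}-\alpha^*=\Phi'(\alpha^\nu)^{-1}\int_0^1\big[\Phi'(\alpha^\nu)-\Phi'(\alpha^*+rh)\big]h\,\mathrm dr .$$
Hence
$$\|\alpha^{\nu+1}-\alpha^*\|\le MH\|h\|^{1+\gamma}\le\|h\|/2 .$$
By induction the iterates stay in the ball, converge to $\alpha^*$ and satisfy (3.4). Estimate (3.5) holds because $\varphi$ is linear and $x_+^{q-1}$ is $\gamma$-Hölder on bounded sets.

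Finally, the solutions of (2.2) are the minimizers of the convex function $J(\alpha)-d^{\mathrm T}\alpha$, so they form a convex set. The point $\alpha^*$ is isolated in this set, since $\Phi'(\alpha^*)$ is invertible. It is therefore the only solution. ∎

**Remark 3.1.** The proof needs no formula for the Jacobian, but one is easily obtained, with or without (R). For $q\le2$ and $x\neq0$ we have
$$|y_+^{q-1}-x_+^{q-1}|\le|x|^{q-2}|y-x|,$$
and for $q>2$ the function $x_+^{q-1}$ is locally Lipschitz. For $\alpha$ near $\alpha^*$, the network $\varphi(\alpha)$ is a non-zero linear function on each edge, so $|\varphi(\alpha)|^{q-2}$ is integrable. Dominated convergence now gives the matrix used in Reference [6]:
$$(\Phi'(\alpha))_{kl,is}=(q-1)\int_{\{\varphi(\alpha)>0\}}\varphi(\alpha)^{q-2}B_{kl}B_{is}\,\mathrm dt . \tag{3.6}$$

In the setting of Theorem 3.1, the same bounds show that $\|\varphi(\alpha^\nu)_+^{q-1}-F^{*\prime\prime}\|_1=O(\|\alpha^\nu-\alpha^*\|)$. This $L_1$-error is also at least a constant times $\|\Phi(\alpha^\nu)-d\|$, and hence at least a constant times $\|\alpha^\nu-\alpha^*\|$. So the $L_1$-errors of the networks satisfy a recursion of the form (3.4) as well.

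## 4. DOMAINS WITH RE-ENTRANT CORNERS

This section explains the role of (R). It is not used in the proof of Theorem 3.1.

We need the converse of (2.1). At $V_i$, the end values that satisfy (2.1) form a space of dimension $m_i-2$, which is the number of basic curve networks at $V_i$. Hence every network that is linear on the edges and satisfies (2.1) equals $\varphi(\beta)$ for some $\beta$.

**Proposition 4.1.** *Let the data be strictly convex and non-degenerate. If (R) fails, then four of the data points are coplanar and $\Phi'(\alpha^*)$ is singular.*

*Proof.* Let (R) fail at $V_i$. If three straight edges meet at $V_i$, their four data points lie in the tangent plane at $P_i$. Otherwise there are two opposite straight edges. Their three data points are collinear, and hence coplanar with any fourth.

Take the coefficients of a non-trivial relation among the straight edges at $V_i$ as end values at $V_i$, and set all other end values to zero. The resulting linear network satisfies (2.1), so it equals $\varphi(\beta)$ with $\beta\ne0$. It vanishes wherever $\varphi(\alpha^*)>0$. By (3.6), $\Phi'(\alpha^*)\beta=0$. ∎

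**Example 4.1.** Let $p=2$ and
$$c=\frac{72}5+\sqrt5,\qquad \kappa=\frac{48}{5\sqrt{10}},\qquad Z=5+\frac{20c}3 .$$
Take the points $U_1=(1,0)$, $W_1=(2,2)$ and $X_1=(6,0)$, with heights $0$, $1$ and $Z$. Let $U_k,W_k,X_k$, $k=2,3,4$, be their successive rotations through $\pi/2$, with the same heights. Add $O=(0,0)$ with height $0$.

The triangulation consists of $U_1U_2W_1$, $U_1W_1W_4$, $W_1W_4X_1$, their rotations, and the single triangle $OU_1U_2$. The rest of the square $U_1U_2U_3U_4$ is a hole. With $m=\max(|x|,|y|)$, comparison at the vertices shows that on $D$
$$L=\max\Big\{0,\ \frac{|x|+|y|-1}{3},\ m-1,\ 1+\frac{(Z-1)(m-2)}4\Big\}.$$
This function is convex on the whole plane. Since $Z>5$, its gradients on the 13 triangles are distinct. So the data are strictly convex.

Table I defines a network $F$ and a linear network $\varphi$ with $F''=\varphi_+$. The parameter $r$ runs from $0$ to $1$ along each edge.

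*Table I. The networks of Example 4.1.*

| Edge | Length | $F$ | End values of $\varphi$ |
|---|---|---|---|
| $U\to W$ | $\sqrt5$ | $(2r-1)_+^3$ | $-24/5,\ 24/5$ |
| $W\to W$ | $4$ | $1-8r(1-r)$ | $1,\ 1$ |
| $W\to X$ | $2\sqrt5$ | $1+4r+\frac{10c}{3}(3r^2-r^3)$ | $c,\ 0$ |
| $U\to U$ | $\sqrt2$ | $0$ | $-\kappa,\ -\kappa$ |
| $U\to O$ | $1$ | $0$ | $0,\ 0$ |

The network $F$ has a tangent plane with gradient $0$ at $O$ and at each $U_k$, and with gradient $W_k$ at $W_k$. Only two edges meet at $X_k$. Thus $F\in\mathcal C_2(E)$.

Condition (2.1) for $\varphi$ is trivial at $O$ and $X_k$. At $U_k$ and $W_k$ it reduces to
$$\sqrt2\,\kappa=\frac{48}{5\sqrt5},\qquad \frac c{\sqrt5}=1+\frac{72}{5\sqrt5},$$
and both equations hold. So $\varphi=\varphi(\alpha)$ for some $\alpha$.

Integration by parts gives $\int_E\tilde F''B_{kl}\,\mathrm dt=d_{kl}$ for every $\tilde F\in\mathcal C_2(E)$. Hence $\Phi(\alpha)=d$, and
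$$\|F''\|_2^2=\int_EF''\varphi\,\mathrm dt=\int_E\tilde F''\varphi\,\mathrm dt\le\|\tilde F''\|_2\,\|F''\|_2 .$$
Therefore $F$ solves $(P_2)$.

Let $\varphi(\beta)$ have the values $1,-\sqrt2,1$ at $U_1$ on the edges to $U_2,O,U_4$, and the same values at $U_2$ on the edges to $U_1,O,U_3$. Let all its other end values be zero. These values satisfy (2.1).

For $0<\varepsilon<\kappa$, the network $\varphi(\alpha+\varepsilon\beta)$ has positive part $F''$ and does not vanish identically on any edge. So each $\alpha^*=\alpha+\varepsilon\beta$ solves (2.2) and satisfies every hypothesis of Theorem 3.1 except (R), which fails at $U_1$ and $U_2$.

For every vector near such an $\alpha^*$, the associated linear network is still non-positive on the six straight edges. Indeed, its end values at $O$ are always zero, and its other end values on these edges are negative. By (3.6), the matrix in (3.1) is singular on a whole neighbourhood of $\alpha^*$.

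The example also shows that the solution of (2.2) need not be unique on a domain with a hole, contrary to the assertion at the start of Section 3 of Reference [6]. Non-degeneracy is then a property of the chosen solution. Here it holds for $0<\varepsilon<\kappa$ and is lost at $\varepsilon=0$.
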